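# Range Search Beyond the Euclidean Distance: How Many One-Dimensional Searches Does High Recall Take?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple way to answer a high dimensional range query is to project the data onto $m$ random directions, search each projection, and keep the points that pass every search. Sperling et al. [15] used this scheme, with the Euclidean distance between character counts, to find near-duplicate documents. What counts reveal about edit distance, however, is an $\ell_1$ distance. We ask how many searches the scheme needs for $\ell_1$, and for every other $\ell_p$, when the directions may have any joint distribution. We answer this question, including the leading constant, as the probability $\delta$ of missing a near point tends to zero. For approximation factor $1+\varepsilon$ and false positive rate $\eta$, the optimum for $\ell_1$ in high dimension is doubly exponential: $\ln\ln m\sim(1-\eta)/(\varepsilon\delta)$. For $1<p<2$ it is exponential in $\delta^{-1/(p-1)}$. For $p>2$ it is a power of the dimension whose exponent grows like $\delta^{-1/(p-1)}$. The Euclidean distance is the only one of these for which high recall has polynomial cost.

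## 1. INTRODUCTION

We begin with the search scheme that we study, and then explain why its application leads away from the Euclidean distance.

### 1.1 Range Search by Intersection

Sperling, Jin, Rayvych, Li and Yi [15] represent a document by its vector of character counts and store several random projections of this vector. A query asks each projection for the documents in a window around the query's own value, and intersects the answers. The radius can be chosen at query time, new documents are easy to insert, and the whole search is one conjunctive database query.

Their application, electronic discovery, calls for high recall. Intersection makes this delicate, because a single failed search discards a document. For the Euclidean distance the difficulty is mild: with independent Gaussian directions, a number of searches polynomial in $1/\delta$ achieves miss probability $\delta$ in every dimension.

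### 1.2 The Choice of Distance

The matches in [15] are judged by edit distance. If two count vectors differ by $\mathbf v$, the smallest edit distance between documents with these counts is the bag distance [3],
$$\tfrac12\Big(|\mathbf v|_1+\Big|\sum_i v_i\Big|\Big).$$
This is an $\ell_1$ distance, with the document length as one extra coordinate. It is therefore natural to ask whether some other choice of directions makes the same scheme work for $\ell_1$, and at what cost.

We determine the cost for all $1\le p<\infty$ with $p\ne2$. With the approximation factor and the false positive rate fixed, and the dimension $d$ large, the optimal number $m$ of searches behaves as follows. The Euclidean row is included for comparison.

| Distance | $\ln m$ |
|---|---|
| $\ell_1$ | $\exp(\Theta(1/\delta))$ |
| $\ell_p$, $1<p<2$ | $\Theta(\delta^{-1/(p-1)})$ |
| $\ell_2$ | $O(\ln(1/\delta))$ |
| $\ell_p$, $p>2$ | $\Theta(\delta^{-1/(p-1)}\ln d)$ |

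In the three new rows we find the exact leading constant.

Section 2 reviews earlier work. Section 3 states the main theorem and gives an optimal algorithm. Section 4 presents the inequality behind the lower bounds, and Section 5 lists open questions. The proofs are in the appendix.

## 2. RELATED WORK

Our question lies between sketching, dimension reduction, and the theory of stable processes.

**Sketching and hashing.** If the searches may be combined by a vote, then $O(\ln(1/\delta))$ independent $p$-stable projections suffice for $p\le2$ [8, 5, 7]. For $p>2$, linear sketches with an unrestricted decoder have size $d^{1-2/p}$, up to factors polynomial in $\ln d$ and $\ln(1/\delta)$ [6]. Our results measure the price of replacing these decoders by an intersection.

**Random embeddings into $\ell_\infty$.** An intersection of $m$ searches amounts to a random linear map into $\ell_\infty^m$. Andoni's max-stable map [1], extended to Orlicz and top-$k$ norms in [2], is of this kind. Its approximation factor for $\ell_p$ grows like $\delta^{-1/p}$, whereas we keep that factor fixed.

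**Dimension reduction.** The arguments against linear dimension reduction in [4, 10], applied to about $1/\delta$ coordinate vectors, give $\ln m=\Omega(\delta^{1-2/p})$ for $p<2$. For oblivious maps from $\ell_1$ to $\ell_1^k$, Li, Woodruff and Yasuda [12] achieve $k=\exp(\tilde O(1/(\varepsilon\delta)))$. They note that a theorem of Wang and Woodruff [16] gives $k\ge\exp(\Omega(\delta^{-1/2}))$. Since $\ell_1^k$ embeds in $\ell_\infty^{2^k}$, the best earlier bounds we know for our problem at $p=1$ are
$$\Omega(1/\delta)\le\ln m\le\exp(\tilde O(1/\delta)).$$
We borrow two ideas from these papers: heavy-tailed test vectors [12], and the observation that a small failure probability forces a power-law bound on the column norms [16].

**Stable processes.** Our algorithm uses the series representation of LePage, Woodroofe and Zinn [11], which Pisier [14] used to embed $\ell_p$ spaces. The growth rates $(\ln m)^{1-1/p}$ and $\ln\ln m$ for stable processes appear in the work of Marcus and Pisier [13]. For $p<2$, our construction is an instance of this classical method, and the order of its cost is to be expected from it. The new contributions are the matching lower bounds for arbitrary directions, the constants, and the case $p>2$.

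## 3. OPTIMAL ALGORITHMS FOR RANGE SEARCH IN $\ell_p$

We define the problem and state its solution before turning to the algorithm.

Fix $p\in[1,\infty)$, an approximation factor $c=1+\varepsilon>1$, and a false positive rate $\eta\in(0,1)$. Implicit constants may depend on these. A *$\delta$-filter of size $m$* for $\ell_p^d$ is a random $m\times d$ matrix $U$ such that, for every $\mathbf v\neq0$,
$$\Pr\big(|U\mathbf v|_\infty>c|\mathbf v|_p\big)\le\delta,\qquad \Pr\big(|U\mathbf v|_\infty\le|\mathbf v|_p\big)\le\eta.\tag{1}$$

Given a query $\mathbf q$ and a range $r$, we return the points $\mathbf x$ with $|U(\mathbf x-\mathbf q)|_\infty\le cr$. A point within distance $r$ is missed with probability at most $\delta$. A point at distance at least $cr$ is returned with probability at most $\eta$. Conversely, any data-independent choice of directions and positive window widths with these guarantees becomes a filter after rescaling its rows.

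Let $m_p(d,\delta)$ be the smallest size of a $\delta$-filter. Put
$$T=\frac1\varepsilon\Big(\frac{1-\eta}{\delta}\Big)^{1/p},\qquad p'=\frac p{p-1},\qquad A_p=\int_0^\infty\frac{\tanh x}{x^p}\,dx\quad(1<p<2).$$

**THEOREM 1.** *Let $\delta\to0$.*

*(a) If $\delta\ln d\to\infty$, then $\ln\ln m_1(d,\delta)\sim T$. If we assume only $d\to\infty$, then $\ln\ln m_1(d,\delta)=\Theta(\min\{1/\delta,\ln d\})$.*

*(b) If $1<p<2$ and $\delta\ln d\to\infty$, then*
$$\ln m_p(d,\delta)\sim\big((p-1)A_p\big)^{-1/(p-1)}\,(T/p')^{p'}.$$

*(c) If $p>2$, there is a function $d_0$ such that, for $d\ge d_0(\delta)$,*
$$\ln m_p(d,\delta)\sim(1-2/p)\,(T/p')^{p'}\ln d.$$

*The upper bounds in terms of $T$ in (a) and (b) hold for every $d$.*

Appendix D derives this from Theorems 2 and 4 below.

**Remark.** For $p=2$, take independent $\mathcal N(0,t^{-2})$ entries. Then (1) holds once $m\Pr(|g|>ct)\le\delta$ and $m\Pr(|g|>t)\ge\ln(1/\eta)$, where $g$ is standard normal. This gives $m_2(d,\delta)\le\delta^{-1/(c^2-1)+o(1)}$.

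**Remark.** The bag distance on $d$ letters embeds isometrically in $\ell_1^{d+1}$. It contains $\ell_1^{\lfloor d/2\rfloor}$ through the map $\mathbf v\mapsto(\mathbf v,-\mathbf v)$, so (a) also holds for this norm. The theorem is asymptotic, and makes no numerical claim about the 62 letters used in [15].

**Remark.** Every $k$-dimensional normed space embeds in $\ell_\infty^m$ with distortion $1+\gamma$ and $\ln m=O_\gamma(k)$. Hence, when $\delta\ln d\to\infty$, a random linear map from $\ell_1^d$ into *any* $k$-dimensional normed space needs $k\ge e^{(1-o(1))T}$ to satisfy the analogue of (1).

The optimal directions are dependent. They share one set of heavy-tailed weights, and only the signs attached to these weights are redrawn for each direction.

---

**Algorithm 1** Range Search using Shared Weights and Independent Signs

**Input:** a database $\mathcal D$; an exponent $p\neq2$; a size $m$ if $p<2$, or an integer $s$ if $p>2$; a threshold factor $\tau$; a query $\mathbf q$; a range $r$.

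*Offline*

1. For each $i\in[d]$, independently draw the arrival times $\Gamma_{i1}<\Gamma_{i2}<\cdots$ of a unit rate Poisson process.
2. If $p<2$, set $(U_0)_{ki}=\sum_{l\ge1}\xi_{kil}\Gamma_{il}^{-1/p}$ for $k\in[m]$, with independent uniform signs $\xi_{kil}$.
3. If $p>2$, put $\rho=d^{2/p-1}/\ln^3d$ and $m=\lceil(2/\rho)^s\ln d\rceil$. Set $(U_0)_{ki}=\sum_{l\le s}\xi_{kil}\Gamma_{il}^{-1/p}$ for $k\in[m]$. Here the $\xi_{kil}$ are independent, equal to $\pm1$ with probability $\rho/2$ each, and $0$ otherwise.
4. Sort $\mathcal D$ by each coordinate of $U_0\mathbf x$.

*Online*

5. For each $k$, find the points with $|(U_0\mathbf x)_k-(U_0\mathbf q)_k|\le\tau r$. Return the intersection.

---

The series in Step 2 converges almost surely, since its weights are square summable. Write $J=\ln(2m)$ and define the scale
$$M=\begin{cases}\ln J,&p=1,\\[2pt] \min_{\beta>0}\big(J/\beta+A_p\beta^{p-1}\big)=p'\big((p-1)A_p\big)^{1/p}J^{1/p'},&1<p<2,\\[2pt] p's^{1/p'},&p>2.\end{cases}\tag{2}$$
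The three asymptotic formulas of Theorem 1 all say that the optimal filter has $M\sim T$.

**THEOREM 2.** *Let $|\mathbf v|_p=1$. For $p<2$, the law of $R=|U_0\mathbf v|_\infty$ does not depend on $\mathbf v$ or $d$. For $p>2$ and fixed $s$, there is a variable $R$ with the law of $\sum_{l\le s}\Gamma_{1l}^{-1/p}$ such that $|U_0\mathbf v|_\infty-R\to0$ in probability as $d\to\infty$, uniformly in $\mathbf v$.*

*In both cases, as $M\to\infty$, we have $R/M\to1$ in probability and, for each fixed $t>0$,*
$$\Pr\big(R>(1+t)M\big)\le(1+o(1))\,(tM)^{-p}.$$

Appendix A gives the proof. It shows that $\tau$ should be slightly below $cM$. A near point is then missed essentially only when one weight is exceptionally large. Since the weights are shared, this risk is incurred once for all the searches. Some dependence of this kind is unavoidable.

**PROPOSITION 3.** *Let $p<2$, and fix $m$ and $\delta$. If for every $d$ there is a $\delta$-filter of size $m$ with independent rows, then*
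$$1-\eta\le C_p\,c^p\ln\frac1{1-\delta},$$
*where $C_p$ depends only on $p$.*

This is proved in Appendix B. Thus no dimension-free number of independent directions reaches high recall, whether they are Gaussian, Rademacher, Cauchy or anything else.

## 4. OPTIMALITY

We test an arbitrary filter on a random vector whose mass is spread evenly over many scales. Its image is a Poisson sum, and we show that the norm of such a sum has an upper tail at least as heavy as that in Theorem 2.

Let $\nu(dx)=px^{-p-1}dx$, so that $\nu((t,\infty))=t^{-p}$. Let $x_j$ be the points of a Poisson process with intensity $\nu$ on $(a,\infty)$, where $a>0$. Independently of these, let $V_j$ be independent copies of a symmetric random vector $V\in\mathbb R^m$ with finitely many values. Put
$$Y=\sum_jx_jV_j.$$
For $p>2$, let $\mathcal S$ be the event that in every coordinate $k$, the numbers $|x_jV_{jk}|$ other than the $s$ largest sum to at most $1/s$. For $p<2$, let $\mathcal S$ be the sure event.

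**THEOREM 4.** *Fix $p\ne2$ and $\varepsilon>0$, and let $M$ be as in (2). As $M\to\infty$,*
$$\Pr\big(|Y|_\infty>1,\ \mathcal S\big)\le(\varepsilon M)^p\,\Pr\big(|Y|_\infty>1+\varepsilon\big)+o(1).$$
*The error is uniform in $a$ and in the law of $V$, and for $p>2$ also in $m$.*

The proof occupies Appendix C.

**Remark.** Suppose that a coordinate of $Y$ exceeds $1$. Any term that contributes positively to it could, by being larger, push it past $1+\varepsilon$. Because $\nu$ is a power law, this trade has the same form at every scale. A small miss probability therefore limits the contributions of every size, while the number of coordinates limits how many contributions can be aligned.

## 5. CONCLUSION

We have found the asymptotically optimal number of one-dimensional searches for high recall range search in every $\ell_p$ with $1\le p<\infty$ and $p\neq2$. For the distance that best reflects edits, intersection needs doubly exponentially many searches in $1/\delta$, while a vote needs logarithmically many. Two questions remain open. One is the dependence on $d$ when $p>1$ and the dimension is below the range of Theorem 1. The other is the cost of intermediate rules that tolerate a fixed number of failed searches.

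## APPENDIX

We use three standard facts about a Poisson process $\Pi$ with intensity $\mu$ [9].

- *Mecke's formula:* for $f\ge0$, $\ \mathrm E\sum_{z\in\Pi}f(z,\Pi\setminus z)=\int\mathrm Ef(z,\Pi)\,\mu(dz)$.
- *The Poincaré inequality:* for square integrable $F$, $\ \operatorname{Var}F(\Pi)\le\int\mathrm E\big(F(\Pi\cup z)-F(\Pi)\big)^2\mu(dz)$.
- *The exponential formula:* for $W=\sum_{z\in\Pi}g(z)$ with $g$ bounded and integrable, $\ln\mathrm Ee^W=\int(e^g-1)\,d\mu$.

When $0\le g\le b$, the last fact gives Bennett's inequality in the form
$$\Pr(W>\mathrm EW+t)\le\Big(\frac{e\operatorname{Var}W}{tb}\Big)^{t/b}.\tag{3}$$
Also, for any $2m$ random variables $X_k$ with $\mathrm Ee^{X_k}<\infty$, Jensen's inequality gives
$$\mathrm E\max_k\big(X_k-\ln\mathrm Ee^{X_k}\big)\le J.\tag{4}$$
Finally, integration by parts shows that $\int\ln\cosh(\beta x)\,\nu(dx)=A_p\beta^p$ for $1<p<2$.

### A: Proof of Theorem 2

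**The law of $R$.** The numbers $|v_i|\Gamma_{il}^{-1/p}$ with $v_i\neq0$ form a Poisson process of intensity $\sum_i|v_i|^p\nu=\nu$. List them as $x_1>x_2>\cdots$. The $x_j^{-p}$ are unit rate arrival times, so $x_j\sim j^{-1/p}$ almost surely.

For $p<2$, given these points, the coordinates of $U_0\mathbf v$ are independent copies of $X=\sum_j\pm x_j$. This proves the first claim.

For $p>2$, put $R=x_1+\dots+x_s$. The algorithm keeps the points with $l\le s$, and these include $x_1,\dots,x_s$. Call a kept point *heavy* if it exceeds $\ln^{-2}d$. The following hold with probability tending to one, uniformly in $\mathbf v$.

- The points $x_1,\dots,x_s$ are heavy.
- There are at most $\ln^{2p+1}d$ heavy points.
- The squares of the kept points sum to at most $d^{1-2/p}\ln d$.

The last two follow from Markov's inequality. For the third, the mean is $|\mathbf v|_2^2\sum_{l\le s}\mathrm E\Gamma_{1l}^{-2/p}=O_s(d^{1-2/p})$.

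Condition on such points. In each row, the points that are not heavy contribute independent centered terms. Each term, and the total variance, is bounded by $\ln^{-2}d$. Since $\ln m=O_s(\ln d)$, Bernstein's inequality shows that the maximum of these contributions over all rows tends to zero in probability.

The probability that some row uses $s+1$ heavy points is at most $m(\rho\ln^{2p+1}d)^{s+1}\to0$. The probability that no row uses all of $x_1,\dots,x_s$ with positive sign is $(1-(\rho/2)^s)^m\le1/d$. Hence $|U_0\mathbf v|_\infty-R\to0$ in probability.

**The upper tail.** Fix $\gamma\in(0,t/3)$. Outside an event of probability $o(M^{-p})$, we have
$$R\le C_0+\sum_jg(x_j),\qquad 0\le g(x)\le x,$$
for the following choices of $C_0$ and $g$.

- For $p<2$, take $C_0=(1+\gamma)J/\beta$ and $g(x)=\beta^{-1}\ln\cosh(\beta x)$. Here $\beta=J$ if $p=1$, and otherwise $\beta$ is the minimizer in (2). By Chernoff's bound for the $2m$ signed rows, the exceptional probability is at most $e^{-\gamma J}$.
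- For $p>2$, take $C_0=s^{1/p'}$ and $g(x)=(x-s^{-1/p})_+$. The bound then always holds.

Put $b=\gamma M/(p+1)$ and $W=\sum_{x_j\le b}g(x_j)$. In each case
$$C_0+\mathrm EW\le(1+\gamma+o(1))M.$$
Indeed, $\mathrm EW$ is at most $\frac12+\ln(Jb)$ for $p=1$, at most $A_p\beta^{p-1}$ for $1<p<2$, and at most $s^{1/p'}/(p-1)$ for $p>2$.

The variance of $W$ is $O(b^{2-p})$ for $p<2$ and $O(s^{1-2/p})$ for $p>2$. Both are $O(M)$, so (3) gives
$$\Pr(W>\mathrm EW+\gamma M)=O_\gamma(M^{-p-1}).$$
Two points exceed $b$ with probability $O_\gamma(M^{-2p})$. Outside these events, $R\le(1+3\gamma)M+x_1$ for large $M$. Therefore
$$\Pr(R>(1+t)M)\le((t-3\gamma)M)^{-p}+o(M^{-p}).$$
Letting $\gamma\to0$ gives the tail bound.

**The lower tail.** For $p>2$, the relation $x_j\sim j^{-1/p}$ gives $R/M\to1$ directly.

For $p=1$, put $n=\lfloor J/2\rfloor$. With probability tending to one, some row gives positive signs to $x_1,\dots,x_n$. These terms sum to $(1+o(1))\ln n\sim M$. In the first such row, the remaining signs are still independent and uniform, and the remaining terms have conditional variance $\sum_{j>n}x_j^2\to0$.

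For $1<p<2$, the minimizer $\beta_*$ in (2) satisfies $(p-1)A_p\beta_*^p=J$ and $pA_p\beta_*^{p-1}=M$. Fix $\gamma\in(0,1)$, and put $\beta=(1-\gamma)\beta_*$ and $K(\beta)=\sum_j\ln\cosh(\beta x_j)$. The points $\beta x_j$ have intensity $\beta^p\nu$. By the law of large numbers, in probability,
$$K(\beta)\sim A_p\beta^p,\qquad\beta K'(\beta)\sim pA_p\beta^p.$$

Condition on the points, and tilt the signs by the density $e^{\beta X-K(\beta)}$. Under the tilt, $X$ has mean $K'(\beta)$ and variance at most $\sigma^2=\sum_jx_j^2$. This quantity is finite and does not depend on $m$. Applying Chebyshev's inequality and undoing the tilt gives, conditionally on the points,
$$\Pr\big(X\ge K'(\beta)-2\sigma\big)\ge\tfrac34e^{K(\beta)-\beta K'(\beta)-2\beta\sigma}=e^{-((1-\gamma)^p+o(1))J}.$$
There are $e^J/2$ conditionally independent rows. Hence $R\ge((1-\gamma)^{p-1}-o(1))M$ with probability tending to one. Let $\gamma\to0$. □

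### B: Proof of Proposition 3

Let $\mathbf v$ have independent standard symmetric $p$-stable coordinates. The tail of $|v_i|^p$ is asymptotic to a multiple of $1/t$. By the weak law for such variables, $|\mathbf v|_p/N_d\to1$ in probability for suitable constants $N_d$.

Let $\mathbf u_k$ be the rows of the filter. Apply (1) to each value of $\mathbf v$ with $N_d/2\le|\mathbf v|_p\le2N_d$, and average. Independence of the rows and the union bound give, respectively,
$$\sum_k\Pr(|\mathbf u_k^\top\mathbf v|>2cN_d)\le\ln\frac1{1-\delta}+o(1),$$
$$\sum_k\Pr(|\mathbf u_k^\top\mathbf v|>N_d/2)\ge1-\eta-o(1).$$
The first error term tends to zero as $d\to\infty$ because $m$ is fixed.

Given $\mathbf u_k$, the variable $\mathbf u_k^\top\mathbf v$ is a multiple of a standard $p$-stable variable, whose tail is comparable to $\min(1,t^{-p})$. So each term of the second sum is at most $C_pc^p$ times the corresponding term of the first. Let $d\to\infty$. □

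### C: Proof of Theorem 4

Write $\|\cdot\|$ for $|\cdot|_\infty$ and $\delta_0=\Pr(\|Y\|>c)$. We may assume $\delta_0\le(\varepsilon M)^{-p}$, since otherwise there is nothing to prove. Append the negative of each coordinate, so that vectors have $2m$ coordinates and $\|y\|=\max_ky_k$.

**Step 1: large jumps are rare.** Call the vectors $x_jV_j$ *jumps*, and let $\mu$ be their intensity. Put
$$\lambda(t)=\mu(\|z\|>t)=t^{-p}\,\mathrm E\min(\|V\|,t/a)^p.$$
Given the jumps up to sign, their signs are independent and uniform. If a jump has norm above $c$, then at least one of its two signs gives $\|Y\|>c$. Hence $\delta_0\ge(1-e^{-\lambda(c)})/2$.

Set $\Lambda=c^p\lambda(c)$. Since $t^p\lambda(t)$ is nondecreasing,
$$\Lambda=O(M^{-p}),\qquad\lambda(t)\le\Lambda t^{-p}\quad(0<t\le c).\tag{5}$$
For $p<2$ and $t\le c$, integration gives
$$\int_{\|z\|\le t}\|z\|^2d\mu\le\frac{2\Lambda t^{2-p}}{2-p}.\tag{6}$$

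Put $\theta=M^{-1/2}$, which is less than $\varepsilon$ for large $M$. Call a jump *small* if its norm is at most $\theta$, and *large* otherwise. Let $Z$ be the sum of the small jumps. By (5), $\lambda(\theta)\to0$, so with probability $1-o(1)$ there is no large jump and $Y=Z$.

With $V$ independent of $Z$, define
$$Q(y,w)=\nu\{x>a:\ x\|w\|>\theta,\ \|y+xw\|>c\},\qquad\Delta=\mathrm EQ(Z,V).$$
The outcomes with exactly one large jump show that $\delta_0\ge e^{-\lambda(\theta)}\Delta$. Thus $\Delta\le(1+o(1))\delta_0=O(M^{-p})$.

Let $G$ be the event that $\|Z\|>1$, that $\mathcal S$ holds, and that there is no large jump. It now suffices to prove
$$\Pr(G)\le(\varepsilon M)^p\Delta+o(1).\tag{7}$$

**Step 2: enlarging a jump.** Let $\kappa$ be an index with $Z_\kappa=\|Z\|$, with ties broken uniformly at random. For each small jump put $\zeta_j=x_jV_{j\kappa}$.

Suppose that $\|Z\|>1$ and $\zeta_j>0$. Replacing $x_j$ by any $x\ge x_j(1+\varepsilon/\zeta_j)$ makes the jump large and raises coordinate $\kappa$ above $c$. Therefore
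$$Q(Z-x_jV_j,V_j)\ge x_j^{-p}(1+\varepsilon/\zeta_j)^{-p}.$$
As $\zeta_j\le\theta$, this gives
$$\zeta_j\le(\varepsilon+\theta)\,x_j\,Q(Z-x_jV_j,V_j)^{1/p}.$$
Apply Mecke's formula to the marked points $(x_j,V_j)$ of the small jumps. For every $t>0$,
$$\mathrm E\big[\mathbf 1_{\|Z\|>1}\,\#\{j:\zeta_j>t\}\big]\le\mathrm E\,\nu\{x:(\varepsilon+\theta)xQ(Z,V)^{1/p}>t\}=(\varepsilon+\theta)^p\Delta\,t^{-p}.\tag{8}$$

**Step 3: the case $p>2$.** Put $h=1/(p's)$. On $G$ we have
$$1-1/s\le sh+\sum_j(\zeta_j-h)_+.$$
Note that $1-sh=1/p$. Integrating (8) over $t>h$ gives
$$\Big(\frac1p-\frac1s\Big)\Pr(G)\le(\varepsilon+\theta)^p\Delta\,\frac{h^{1-p}}{p-1}=\frac{(\varepsilon+\theta)^pM^p\Delta}{p}.$$
This proves (7).

**Step 4: the case $p=1$.** Put $h=1/(JM)$, and let $Z^h$ be the sum of the jumps of norm at most $h$. Apply (4) to the coordinates of $Z^h/h$. The exponential formula, the bound $\cosh y-1\le y^2$ for $|y|\le1$, and (6) give
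$$\mathrm E\|Z^h\|\le hJ+2\Lambda=o(1).$$

Let $N$ be the number of jumps of norm above $h$. By (5), $h\,\mathrm EN\le\Lambda=o(1)$. On $G$ we have
$$1\le\|Z^h\|+hN+\sum_j(\zeta_j-h)_+.$$
Integrating (8) over $h<t<\theta$ gives
$$\Pr(G)\le(\varepsilon+\theta)\Delta\ln(\theta/h)+o(1).$$
Since $\ln(\theta/h)\sim\ln J=M$, this proves (7).

**Step 5: the case $1<p<2$.** Here cancellation among the jumps affects the constant, so we need to control contributions of both signs.

By the Poincaré inequality and (6), for every nonempty set $I$ of coordinates,
$$\operatorname{Var}\max_{k\in I}Z_k\le\sigma^2:=\frac{2\Lambda\theta^{2-p}}{2-p}=o(1).$$
Fix a small $\gamma>0$. If $\mathrm E\|Z\|\le1-\gamma$, then $\Pr(G)=o(1)$ and (7) holds. Assume from now on that $\mathrm E\|Z\|>1-\gamma$.

Let $\pi$ be the law of $\kappa$. Since $Z$ is symmetric, $\pi$ is unchanged when each coordinate is exchanged with its negative. Call a value $w$ of $V$ *active* if $a\|w\|\le\theta$. Only active values occur in $Z$, and
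$$\mathrm E[\|V\|^p;\,V\text{ active}]\le\theta^p\lambda(\theta)\le\Lambda.\tag{9}$$

Let $\alpha\in(0,1/2)$ be a constant, to be chosen below in terms of $p,\varepsilon,\gamma$. For active $w$, define
$$b(w)=\max\{b:\pi\{k:w_k\ge b\}\ge\alpha\}.$$
Put $b(w)=0$ for the other values, and let $B=\mathrm E\,b(V)^p$. By the symmetry of $\pi$, every active $w$ satisfies
$$b(w)=b(-w)\ge0,\qquad\pi\{k:|w_k|>b(w)\}\le2\alpha.\tag{10}$$

*An upper bound on $B$.* Fix an active $w$, and let $I=\{k:w_k\ge b(w)\}$. The nonnegative variable $\|Z\|-\max_{k\in I}Z_k$ has variance at most $4\sigma^2$ and vanishes with probability at least $\alpha$. By Chebyshev's inequality, its mean is at most $2\sigma/\sqrt\alpha$. Hence $\max_{k\in I}Z_k>1-2\gamma$ with probability $1-o(1)$, uniformly in $w$.

On that event, every $x$ with $xb(w)\ge\varepsilon+2\gamma$ has $\|Z+xw\|>c$. Such an $x$ also has $x\|w\|>\theta\ge a\|w\|$. Thus $Q(Z,w)\ge(b(w)/(\varepsilon+2\gamma))^p$ on that event, and averaging gives
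$$B\le(1+o(1))(\varepsilon+2\gamma)^p\Delta.\tag{11}$$

*A lower bound on $B$.* Write $w=w'+w''$, where $w'$ keeps the coordinates with $|w_k|\le b(w)$ and $w''$ keeps the others. By (10), both are odd functions of $w$. Split $Z=Z'+Z''$ accordingly.

Condition on the marked points up to the signs of the $V_j$, apply (4) to $\beta Z'$, and average. For every $\beta>0$,
$$\mathrm E\|Z'\|\le\frac1\beta\Big(J+\mathrm E\sum_j\ln\cosh(\beta x_jb(V_j))\Big)\le\frac J\beta+A_pB\beta^{p-1}.$$
Optimizing over $\beta$ gives $\mathrm E\|Z'\|\le MB^{1/p}$.

For $Z''$, take $\beta=3J/\gamma$. By (2) and (5), $\Lambda\beta^{p-1}=O_\gamma(1)$. For a constant $H$, the small jumps of norm above $H/\beta$ have expected total norm at most $p'\Lambda(\beta/H)^{p-1}$, again by (5). Choose $H$ so that this is at most $\gamma/3$.

Let $W$ be the part of $Z''$ that comes from the remaining jumps. The exponential formula gives $\ln\mathrm Ee^{\beta W_k}\le C_H\beta^p\Lambda_k$, where
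$$C_H=\int_0^H(\cosh y-1)\,\nu(dy),\qquad\Lambda_k=\mathrm E[|V''_k|^p;\,V\text{ active}].$$
By (9) and (10), $\sum_k\pi_k\Lambda_k\le2\alpha\Lambda$. Hence (4) yields
$$\mathrm EW_\kappa\le J/\beta+2\alpha C_H\Lambda\beta^{p-1}.$$
Choose $\alpha$ so that the right side is at most $2\gamma/3$. Then $\mathrm EZ''_\kappa\le\gamma$, and
$$1-\gamma<\mathrm EZ_\kappa\le MB^{1/p}+\gamma.$$

Combining this with (11) gives
$$1-2\gamma\le(1+o(1))(\varepsilon+2\gamma)M\Delta^{1/p}.$$
So (7) holds with an additional error $O(\gamma)$. Since $\gamma$ is arbitrary, the theorem follows. □

### D: Proof of Theorem 1

**Upper bounds.** Fix a small $\gamma>0$. Let $U=U_0/((1-\gamma)M)$ with probability $1-\eta+\gamma$, and let $U=0$ otherwise. The second option uses up the allowance for false positives.

By Theorem 2, the second probability in (1) is at most $\eta-\gamma+o(1)$. The first is at most
$$(1+o(1))\,\frac{1-\eta+\gamma}{((\varepsilon-c\gamma)M)^p}.$$
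For $p>2$, these estimates hold once $d$ is large enough in terms of $s$. Letting $\gamma\to0$ slowly, we obtain $\delta$-filters with $M=(1+o(1))T$.

Now invert (2). For $p>2$, use also that $\ln m\sim(1-2/p)s\ln d$ as $d\to\infty$. This gives the three upper bounds in terms of $T$.

For $p=1$, the $2^d$ sign vectors, multiplied by $c$, form a filter that never errs. Hence also $\ln\ln m_1(d,\delta)\le\ln d$.

**The test vector.** Let $U$ be any $\delta$-filter of size $m$. Put $L=\frac13\ln d$ if $p<2$, and $L=\delta^{-2}$ if $p>2$. In the latter case we require $d\ge e^{3L}$. Let $a=e^{-L/p}$, and define
$$\mathbf v=\sum_j\pm x_j\mathbf e_{i_j}.$$
Here the $x_j$ are Poisson with intensity $\nu$ on $(a,\infty)$, and the signs and the indices $i_j\in[d]$ are uniform. All of these are independent of each other and of $U$.

The expected number of points is $e^L$, so two indices coincide with probability at most $e^{2L}/d\le e^{-L}$. The numbers $x_j^p$ have intensity $y^{-2}dy$ on $(e^{-L},\infty)$. One of them exceeds $L$ with probability at most $1/L$. The sum of those not exceeding $L$ has mean $L+\ln L$ and variance at most $L$. Hence, for fixed $\gamma\in(0,1)$,
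$$(1-\gamma)L^{1/p}\le|\mathbf v|_p\le(1+\gamma)L^{1/p}$$
with probability $1-O_\gamma(1/L)$.

Put $Y=U\mathbf v/((1-\gamma)L^{1/p})$ and $1+\varepsilon'=c(1+\gamma)/(1-\gamma)$. By (1),
$$\Pr(|Y|_\infty>1)\ge1-\eta-o(1),\qquad\Pr(|Y|_\infty>1+\varepsilon')\le\delta+O_\gamma(1/L).$$
Given $U$, the vector $Y$ has the form required in Theorem 4, with $V$ a random signed and rescaled column of $U$. The error in that theorem is uniform, so we may average over $U$. As $M\to\infty$, we obtain
$$1-\eta\le(\varepsilon'M)^p\big(\delta+O_\gamma(1/L)\big)+\Pr(\mathcal S^c)+o(1).\tag{12}$$

**Lower bounds for $p<2$.** Here $\Pr(\mathcal S^c)=0$. Suppose that $\delta\ln d\to\infty$, and that $M\le(1-\gamma_0)T$ along a sequence, for some fixed $\gamma_0\in(0,1)$. By adding zero rows, we may assume $M\sim(1-\gamma_0)T$. Since $1/L=o(\delta)$, inequality (12) gives $1\le(1-\gamma_0)\varepsilon'/\varepsilon$. This is false for small $\gamma$, so $M\ge(1-o(1))T$.

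If $p=1$ and we assume only $d\to\infty$, the same padding argument and (12) give $M=\Omega(\min\{1/\delta,L\})$. This completes (a) and (b).

**Lower bound for $p>2$.** Let $s$ be the largest integer with $p's^{1/p'}\le(1-\gamma_0)T$, and suppose that $m\le d^{(1-2/p)s}$. We show that $\Pr(\mathcal S^c)\le7\delta$ once $d$ is large enough in terms of $\delta$.

Suppose that a row $\mathbf u$ of $U$ has $|\mathbf u|_2>2cd^{1/p}$, and let $\mathbf z\in\{\pm1\}^d$ be uniform. By the Paley–Zygmund inequality, with probability at least $3/16$,
$$|\mathbf u^\top\mathbf z|>|\mathbf u|_2/2>c|\mathbf z|_p.$$
By (1), such a row therefore exists with probability at most $16\delta/3$.

Fix a matrix $U$ with no such row. Each row then has at most $4c^2d^{2/p}\ln^2d$ entries of absolute value above $1/\ln d$. The probability that $s+1$ of the indices $i_j$ fall on these entries in a single row is at most
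$$m\big(4c^2e^Ld^{2/p-1}\ln^2d\big)^{s+1},$$
which tends to zero as $d\to\infty$. In any coordinate of $Y$, the terms from the other entries have total absolute value at most
$$\frac{\sum_jx_j}{(1-\gamma)L^{1/p}\ln d}.$$
This tends to zero in probability, because the law of the $x_j$ depends only on $\delta$. Hence $\Pr(\mathcal S^c)\le7\delta$ for large $d$.

Since $s\le(T/p')^{p'}$, one threshold $d_0(\delta)$ serves for all $\gamma_0$ and all $\gamma\le1/2$. Now (12) gives the same contradiction as before. Therefore $\ln m>(1-2/p)s\ln d$ for small $\delta$, and letting $\gamma_0\to0$ proves (c). □
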